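# A SINGLE CONVEX FUNCTION ON HILBERT SPACE GENERATES ALL LOWER-$C^k$ FUNCTIONS ON $\mathbb R^n$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rockafellar showed that a lower-$C^2$ function is locally a convex function minus a quadratic. We ask how much convex structure a lower-$C^1$ function has. We prove that every infinite-dimensional real Banach space $Y$, in particular Hilbert space, carries one continuous sublinear function $g$ with the following property. For all $n$ and $1\le k\le\infty$, the lower-$C^k$ functions on $\mathbb R^n$ are exactly the compositions $g\circ c$ with $c:\mathbb R^n\to Y$ of class $C^k$.

We also determine when the inner $C^1$ mapping can be fixed instead, for all Lipschitz functions on a ball with a given concave modulus of semiconvexity. In $\ell_2$ this is possible exactly when the modulus satisfies Dini's condition. In a Banach space it is possible for every modulus exactly when the space is not superreflexive.

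## 1. INTRODUCTION

Let $1\le k\le\infty$. Following Rockafellar (1981), call $f:\mathbb R^n\to\mathbb R$ *lower-$C^k$* if every point has an open neighborhood $X$ on which

$$f(x)=\max_{s\in S}F(x,s),\tag{1.1}$$

where $S$ is compact, and $F$ and its $x$-derivatives up to order $k$ are continuous on $X\times S$.

Such a function is locally Lipschitz, and its subdifferential $\partial f(x)$ is the convex hull of the gradients $\nabla_xF(x,s)$ at the maximizing $s$ (Clarke 1975). Uniform continuity of these gradients on compact sets has the following consequence. For every bounded set $X$ and $\varepsilon>0$ there is $\rho>0$ such that

$$f(z)\ge f(x)+y\cdot(z-x)-\varepsilon|z-x|\qquad\text{for all }y\in\partial f(x),\tag{1.2}$$

whenever $x,z\in X$ and $|z-x|\le\rho$. Conditions of this kind characterize lower-$C^1$ functions (Spingarn 1981; Daniilidis and Georgiev 2004).

For $k\ge2$ much more is true. By Rockafellar (1981, Theorem 6), $F$ can be taken quadratic in $x$. Thus, locally,

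$$f(x)=\max_{u\in K}u\cdot c(x),\tag{1.3}$$

where $c(x)$ lists the monomials of degree at most two and $K$ is compact. So $f$ is a convex function on a Euclidean space composed with a smooth mapping.

For $k=1$ the definition gives only a tautological version of this. The mapping $x\mapsto F(x,\cdot)$ is $C^1$ into $C(S)$, and the maximum is a convex function on $C(S)$. It is natural to ask whether the supremum norm is essential here. *Is every lower-$C^1$ function a convex function on Hilbert space composed with a $C^1$ mapping? Can one convex function be used for all of them?*

Both answers are affirmative, and Hilbert space can be replaced by any infinite-dimensional Banach space. The main estimate is proved in §2. It yields in §3 a representation (1.3) with both $u$ and $c(x)$ in $\ell_1$. The universal convex function is constructed in §4.

The closest earlier representations that we know write a semiconvex function as a supremum of smooth functions controlled by its modulus (Cannarsa and Sinestrari 2004; Daniilidis and Malick 2005; Duda and Zajíček 2009). We show in §5 that an inner mapping chosen from the modulus alone cannot give our theorem, either in Hilbert space or in any other superreflexive space. The mapping must be adapted to the individual function. Compositions through a finite-dimensional space that depends on $f$ belong to the theory of amenable functions (Rockafellar and Wets 1998, Chapter 10) and are not studied here.

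Three known ideas enter the construction. We sort points by the dimension of the subdifferential, as in Alberti, Ambrosio and Cannarsa (1992), but scale by scale, in the spirit of Cheeger and Naber (2013). We patch with coverings of the type introduced by Whitney (1934). In §4 we index coordinates by finite strings, as in Schechtman's (1975) construction of universal bases.

All spaces are real, and $B(x,r)$ denotes an open Euclidean ball.

## 2. SMOOTH MINORANTS OF ALMOST CONVEX FUNCTIONS

For a finite family $D=(c_i)$ in $C^\infty(\mathbb R^n)$ put

$$\|D\|=\sup_z\sum_i|\nabla c_i(z)|,\qquad [D]=\Big\{\beta+\sum_iu_ic_i\ \Big|\ \beta\in\mathbb R,\ \sum_i|u_i|\le1\Big\}.$$

The *size* of a set $\Psi\subset C^\infty(\mathbb R^n)$ is

$$\nu(\Psi)=\inf\{\|D\|\mid\Psi\subset[D]\}.$$

Every member of $\Psi$ is $\nu(\Psi)$-Lipschitz. A set of $N$ smooth $\lambda$-Lipschitz functions has size at most $N\lambda$. The set of all $\lambda$-Lipschitz affine functions has size at most $n^2\lambda$. By joining families, and multiplying them by $q$ in the case of sums, we get

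$$\nu(\Psi_1\cup\dots\cup\Psi_q)\le\sum_l\nu(\Psi_l),\qquad \nu(\Psi_1\pm\dots\pm\Psi_q)\le q\sum_l\nu(\Psi_l).\tag{2.1}$$

Fix a $C^\infty$ function $\chi$ with compact support in $B(0,1)$ such that $0\le\chi\le1$, $|\nabla\chi|\le3$, and $\chi=1$ on $B(0,1/2)$. The *cutoff* of $B(a,r)$ is the function $\chi((z-a)/r)$.

**LEMMA 1.** *Let $B_\alpha=B(x_\alpha,r_\alpha)$ be finitely many balls with cutoffs $\chi_\alpha$, and suppose no point lies in more than $M$ of them. Let $\lambda>0$. Suppose that $\nu(\Psi_\alpha)\le\lambda$, and that each $\psi\in\Psi_\alpha$ satisfies $|\psi|\le\lambda r_\alpha$ at some point of $B_\alpha$. Then*

$$\nu\Big(\bigcup_\alpha\chi_\alpha\Psi_\alpha\Big)\le28M\lambda .$$

*Proof.* Choose $D_\alpha$ with $\Psi_\alpha\subset[D_\alpha]$ and $\|D_\alpha\|\le2\lambda$, all of whose members vanish at $x_\alpha$. Each $\psi\in\Psi_\alpha$ has $|\psi(x_\alpha)|\le2\lambda r_\alpha$. Hence $\chi_\alpha\psi\in[E]$, where $E$ consists of all the functions $4\lambda r_\alpha\chi_\alpha$ and $2\chi_\alpha c$ with $c\in D_\alpha$.

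Integration along a segment gives $\sum_{c\in D_\alpha}|c|\le2\lambda r_\alpha$ on $B_\alpha$. The members of $E$ with index $\alpha$ therefore contribute at most $12\lambda+2(2\lambda+6\lambda)=28\lambda$ to the sum of gradient norms on $B_\alpha$. They contribute nothing elsewhere. □

Say that a locally Lipschitz $f$ is *$\delta$-supported on $U$* if for every $\theta>0$ there is a set $\Psi$ with $\nu(\Psi)\le\delta$ and the following property. For each $x\in U$ and $y\in\partial f(x)$, there is $\psi\in\Psi$ such that $\varphi(z)=y\cdot z+\psi(z)$ satisfies

$$\varphi\le f\ \text{ on }U,\qquad\varphi(x)\ge f(x)-\theta.\tag{2.2}$$

The bound $\delta$ is required to be independent of the tolerance $\theta$.

**THEOREM 1.** *For every $n$ and $\delta>0$ there is $\varepsilon>0$ with the following property. Let $f$ be $1$-Lipschitz on an open ball in $\mathbb R^n$, and let $U$ be a nonempty subset of that ball. If (1.2) holds for all $x,z\in U$, then $f$ is $\delta$-supported on $U$.*

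*Proof.* Let $P(m)$ be the same assertion under the added hypothesis that $\partial f(U)$ lies within distance $\varepsilon$ of an affine set $A$ of dimension $m$. The theorem is $P(n)$, and we use induction on $m$. We always take $\varepsilon\le1/3$. The letter $C$ denotes constants depending only on $n$.

*Step 1: the basic minorants.* For $p\in\mathbb R^n$ define

$$h_p(z)=\inf_{w\in U}\{f(w)-p\cdot w+2\varepsilon|w-z|\},\qquad G(x,p)=f(x)-p\cdot x-h_p(x).$$

The function $h_p$ is finite and $2\varepsilon$-Lipschitz on $\mathbb R^n$. For $x\in U$, the function $G(x,\cdot)$ is finite, nonnegative and convex.

Let $\pi$ be the orthogonal projection onto $A$. If $x'\in U$ and $y'\in\partial f(x')$, then $|\pi y'-y'|\le\varepsilon$, so (1.2) gives $G(x',\pi y')=0$. Moreover, $G(\cdot,\pi y')$ is Lipschitz on $U$ with constant $2+3\varepsilon\le3$. Therefore

$$G(x,\pi y')\le3|x-x'|\qquad(x,x'\in U,\ y'\in\partial f(x')).\tag{2.3}$$

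Given $\tau>0$, mollify $h_p$ and subtract a constant to obtain a $2\varepsilon$-Lipschitz $C^\infty$ function $\tilde h_p$ with $h_p-\tau\le\tilde h_p\le h_p$. Then $\varphi_p(z)=p\cdot z+\tilde h_p(z)$ satisfies

$$0\le f(x)-\varphi_p(x)\le G(x,p)+\tau\qquad(x\in U).\tag{2.4}$$

If $m=0$ and $A=\{p\}$, take $\tau=\theta$ and $\varphi=\varphi_p$ for all $x,y$. The functions $(p-y)\cdot z+\tilde h_p(z)$ form a set of size at most $C\varepsilon$. This proves $P(0)$.

*Step 2: choice of constants.* Let $m\ge1$ and assume $P(m-1)$. Fix a positive $\sigma<\min\{1,\delta\}$, to be specified at the end in terms of $n$ and $\delta$. Let $\eta$ be the number that $P(m-1)$ supplies for $\sigma$.

The set $\{p\in A\mid |p|\le2\}$ has a $\sigma\eta/(2m)$-net $\mathcal N$ with at most $N$ points, where $N\ge1$ depends only on $n,\sigma,\eta$. Take

$$\varepsilon=\min\{1/3,\ \eta/2,\ \sigma/N\}.$$

Call a set *flat* if it lies within distance $\eta$ of an affine set of dimension $m-1$. If $\partial f(U)$ is flat, $P(m-1)$ finishes the proof. Otherwise

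$$r(x)=\sup\{r\ge0\mid\partial f(U\cap B(x,r))\text{ is flat}\}$$

is finite on $U$. It is $1$-Lipschitz, because subsets of flat sets are flat.

*Step 3: contact at the scale $r(x)$.* We claim that for $x\in U$ and $y\in\partial f(x)$ there is $p\in\mathcal N$ with

$$|p-y|\le3\sigma,\qquad G(x,p)\le3\sigma r(x).\tag{2.5}$$

Let $r>r(x)$, and let $K$ be the closed convex hull of $\pi\,\partial f(U\cap B(x,r))$. It has diameter at most $2$ and lies in $B(0,2)$. Since $\varepsilon\le\eta/2$, it is not within distance $\eta/2$ of any affine set of dimension $m-1$. In particular, $K$ has interior in $A$.

By John's (1948) theorem, $K$ contains an ellipsoid whose $m$-fold dilation about its center contains $K$. The shortest semiaxis of this ellipsoid must exceed $\eta/(2m)$. So the set $(1-\sigma)\pi y+\sigma K\subset K$ contains a closed ball of $A$ of radius $\sigma\eta/(2m)$, and hence a point $p\in\mathcal N$.

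We have $|p-y|\le\varepsilon+2\sigma\le3\sigma$. By (2.3) and convexity, $G(x,\cdot)\le3r$ on $K$, while $G(x,\pi y)=0$. Thus $G(x,p)\le3\sigma r$. Since $\mathcal N$ is finite, letting $r\downarrow r(x)$ proves (2.5).

Now let $\theta>0$ be given, and take $\tau=\sigma\theta/4$ in (2.4). For each pair $(x,y)$ put $\varphi^0=\varphi_p$, with $p$ as in (2.5). The set $\Psi^0$ of all the functions $\varphi^0(z)-y\cdot z$ satisfies

$$\nu(\Psi^0)\le2(3n^2\sigma+2N\varepsilon)\le C\sigma.\tag{2.6}$$

If $r(x)<\theta/4$, then $\varphi=\varphi^0$ already satisfies (2.2). On the remaining set $U'=\{x\in U\mid r(x)\ge\theta/4\}$ we have

$$0\le f(x)-\varphi^0(x)\le4\sigma r(x).\tag{2.7}$$

*Step 4: correction below the scale $r(x)$.* Choose a maximal family of points $x_\alpha\in U'$ for which the balls $B(x_\alpha,r(x_\alpha)/20)$ are disjoint. This family is finite. Put $r_\alpha=r(x_\alpha)/2$ and $B_\alpha=B(x_\alpha,r_\alpha)$.

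If two of the $B_\alpha$ meet, the Lipschitz property of $r$ shows that their radii differ by a factor of at most $3$. Comparing volumes, we see that no point lies in more than $C$ of them.

By maximality, each $x\in U'$ has an index $\alpha$ with $|x-x_\alpha|<(r(x)+r(x_\alpha))/20$. For this index,

$$|x-x_\alpha|<r_\alpha/2,\qquad r(x)\le3r_\alpha.\tag{2.8}$$

The set $\partial f(U\cap B_\alpha)$ is flat, so $f$ is $\sigma$-supported on $U\cap B_\alpha$ by $P(m-1)$. Let $\Psi_\alpha$ be the corresponding set for the tolerance $\min\{\theta,\sigma r_\alpha\}$. Given $x\in U'$ and $y\in\partial f(x)$, choose $\alpha$ as in (2.8), let $\varphi^1$ be the minorant supplied by $\Psi_\alpha$, and put

$$\varphi=\varphi^0+\chi_\alpha(\varphi^1-\varphi^0).$$

On $U\cap B_\alpha$ this is a convex combination of minorants of $f$, and elsewhere it equals $\varphi^0$. Also $\varphi(x)=\varphi^1(x)$. So (2.2) holds.

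For fixed $\alpha$, the differences $\varphi^1-\varphi^0$ lie in $\Psi_\alpha-\Psi^0$, which has size at most $C\sigma$. By (2.7) and (2.8), each difference has absolute value at most $12\sigma r_\alpha$ at its own point $x\in B_\alpha$. Lemma 1, (2.1) and (2.6) now show that the functions $\varphi(z)-y\cdot z$ form a set of size at most $C\sigma$. Choosing $\sigma\le\delta/C$ proves $P(m)$. □

## 3. LOWER-$C^1$ FUNCTIONS AND SUMMABLE REPRESENTATIONS

We now apply Theorem 1 on a sequence of scales to obtain the counterpart of (1.3) for $k=1$. For sequences, $u\cdot v$ means $\sum_iu_iv_i$.

**THEOREM 2.** *The following properties of $f:\mathbb R^n\to\mathbb R$ are equivalent:*

(a) *$f$ is lower-$C^1$;*

(b) *every $\bar x$ has an open neighborhood $X$ on which (1.3) holds with a compact set $K\subset\ell_1$ and a $C^1$ mapping $c:X\to\ell_1$.*

*Proof.* (b) ⇒ (a). Take $S=K$ in (1.1).

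(a) ⇒ (b). After multiplication by a positive constant, $f$ is $1$-Lipschitz on $B(\bar x,1)$. Put $\delta_j=4^{-j}$ for $j\ge0$. By (1.2) and Theorem 1, there are radii $\rho_j>0$, with $\rho_0\le1$ and $\rho_{j+1}\le\rho_j/10$, such that $f$ is $\delta_j$-supported on every nonempty subset of $B(\bar x,1)$ of diameter at most $2\rho_j$.

Let $X=B(\bar x,\rho_0/4)$ and $Z_0=\{\bar x\}$. For $j\ge1$ let $Z_j$ be a maximal subset of $X$ whose points are at least $\rho_j/4$ apart. No point lies in more than $9^n$ of the balls $B(a,\rho_j)$, $a\in Z_j$. For $a\in Z_j$, choose a set $\Psi_{j,a}$ of size at most $\delta_j$ that provides (2.2) on $X\cap B(a,\rho_j)$ with tolerance

$$\theta_j=\delta_{j+1}\rho_{j+1}.$$

Fix $x\in X$ and $y\in\partial f(x)$. For each $j$, choose $a_j\in Z_j$ with $|x-a_j|<\rho_j/4$. Let $\varphi_j$ be the minorant that $\Psi_{j,a_j}$ supplies for $(x,y)$, and let $\chi_j$ be the cutoff of $B(a_j,\rho_j)$. Then $\chi_0=1$ on $X$, $\chi_j(x)=1$, and $\chi_j=1$ on $B(a_{j+1},\rho_{j+1})$. Define

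$$w_0=\varphi_0,\qquad w_j=\chi_j(\varphi_j-\varphi_{j-1})\quad(j\ge1).$$

On $X$ we have

$$\sum_{j=0}^Jw_j=\sum_{j=0}^{J-1}(\chi_j-\chi_{j+1})\varphi_j+\chi_J\varphi_J\le f.\tag{3.1}$$

Indeed, the weights are nonnegative and add up to one, and the weight of $\varphi_j$ vanishes outside $B(a_j,\rho_j)$. At $x$ the sum equals $\varphi_J(x)$, which tends to $f(x)$.

Let $W_j$ be the set of all the functions $w_j$ obtained as $x$ varies. For $j\ge1$ and fixed $a_j$, there are at most $9^n$ possibilities for $a_{j-1}$. The term $y\cdot z$ cancels in $\varphi_j-\varphi_{j-1}$, so these differences form a set of size at most $2(\delta_j+9^n\delta_{j-1})$. Also

$$|\varphi_j(x)-\varphi_{j-1}(x)|\le\theta_{j-1}=\delta_j\rho_j.$$

Lemma 1 therefore gives the first of the bounds

$$\nu(W_j)\le C4^{-j},\qquad |w(\bar x)|\le C4^{-j}\quad(w\in W_j).\tag{3.2}$$

The second follows from the first, since $w$ vanishes outside a ball of radius at most one. Both bounds also hold for $j=0$ if $C$ is allowed to depend on $f$.

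Choose a finite family $D_j$ with $W_j\subset[D_j]$ and $\|D_j\|\le2C4^{-j}$, whose members vanish at $\bar x$. Double its members and adjoin the constant $2C4^{-j}$. The resulting family $(c_{ji})_i$ satisfies

$$\sum_i(|c_{ji}|+|\nabla c_{ji}|)\le C'4^{-j}\quad\text{on }X,$$

and each $w_j\in W_j$ equals $\sum_iu_{ji}c_{ji}$ with $\sum_i|u_{ji}|\le1$.

The mapping $c=(2^jc_{ji})_{j,i}$ is $C^1$ from $X$ into $\ell_1$, because its truncations and their derivatives converge uniformly. The vectors $u^x=(2^{-j}u_{ji})_{j,i}$ form a relatively compact subset of $\ell_1$, because the $j$th block is finite-dimensional and has norm at most $2^{-j}$. By (3.1), $u^x\cdot c\le f$ on $X$, with equality at $x$. Take $K$ to be the closure of $\{u^x\mid x\in X\}$. □

## 4. LOWER-$C^k$ FUNCTIONS AND A UNIVERSAL CONVEX FUNCTION

The set $K$ in Theorem 2 depends on $f$ and $\bar x$. This dependence can be moved entirely into the inner mapping.

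**THEOREM 3.** *Every infinite-dimensional Banach space $Y$ carries a continuous sublinear function $g$ such that, for all $n\ge1$, $1\le k\le\infty$ and $f:\mathbb R^n\to\mathbb R$, the following are equivalent:*

(a) *$f$ is lower-$C^k$;*

(b) *$f=g\circ c$ on all of $\mathbb R^n$ for some $C^k$ mapping $c:\mathbb R^n\to Y$.*

*Proof.* We first construct $g$. Let $Q\subset\ell_1$ consist of the finitely supported rational sequences. Let $\Lambda$ be the countable set of finite strings $(K_0,\dots,K_J)$ of finite subsets of $Q$. Write $\xi\in\ell_\infty(\Lambda\times\mathbb N)$ as a family of sequences indexed by $\Lambda$, and define

$$\gamma(\xi)=\sup\ \sum_{j=0}^J2^j\,(u^j-u^{j-1})\cdot\xi_{(K_0,\dots,K_j)}.\tag{4.1}$$

Here $u^{-1}=0$, and the supremum runs over all strings $(K_0,\dots,K_J)$ and all $u^j\in K_j$ such that $\|u^j-u^{j-1}\|_1\le5\cdot4^{-j}$. Each linear functional in (4.1) has norm at most $10$, so $\gamma$ is sublinear and continuous. The same is then true of

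$$g_0(t,\xi^1,\xi^2,\dots)=t+\sum_{\alpha\ge1}2^{-\alpha}\gamma(\xi^\alpha),$$

regarded as a function on $\ell_\infty(I)$ for the appropriate countable set $I$.

The space $Y$ contains a normalized basic sequence (Lindenstrauss and Tzafriri 1977, §1.a). By the Hahn–Banach theorem, there are therefore bounded families $(e_i)_{i\in I}$ in $Y$ and $(e_i^*)_{i\in I}$ in $Y^*$ with $e_i^*(e_j)=1$ for $i=j$ and $0$ otherwise. Put

$$g(v)=g_0\big((e_i^*(v))_{i\in I}\big).$$

(b) ⇒ (a). We have $g(v)=\max_{s\in S}s(v)$, where $S=\partial g(0)$ is bounded and weak\* compact. The function $F(x,s)=s(c(x))$ has the continuity properties required in (1.1).

(a) ⇒ (b). Near any point, $f$ has a representation (1.3) with $K\subset\ell_1$ compact and $c:X\to\ell_1$ of class $C^k$. This is Theorem 2 when $k=1$, and Rockafellar's theorem when $k\ge2$.

Shrink $X$ so that $c$ is bounded, and choose a constant $a$ with $f+a\ge0$ on $X$. After adjoining a coordinate and rescaling, we may assume that (1.3) represents $f+a$, that $K$ lies in the unit ball, and that one coordinate of $c$ is a positive constant. Let

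$$\mathcal M=\{u\in\ell_1\mid u\cdot c\le f+a\text{ on }X\}.$$

Decreasing the coefficient of the constant coordinate moves any point of $K$ into the interior of $\mathcal M$. Hence $K$ lies in the closure of $Q\cap\mathcal M$. Choose finite sets $\bar K_j\subset Q\cap\mathcal M$ such that every point of $K$ is within $4^{-j}$ of $\bar K_j$. Define

$$\xi_{(\bar K_0,\dots,\bar K_j)}(x)=2^{-j}c(x)\qquad(j\ge0),$$

and let all other components of $\xi(x)$ be zero. This is a $C^k$ mapping from $X$ into $\ell_1(\Lambda\times\mathbb N)$.

Consider a sum in (4.1) evaluated at $\xi(x)$. It is zero if $K_0\ne\bar K_0$. Otherwise it telescopes to $u^i\cdot c(x)$, where $i$ is the last index up to which the two strings agree, so that $u^i\in\mathcal M$. In both cases the sum is at most $f(x)+a$.

Conversely, given $u\in K$, choose $u^j\in\bar K_j$ within $4^{-j}$ of $u$. These vectors are admissible in (4.1), and the sums $u^J\cdot c(x)$ tend to $u\cdot c(x)$. Thus

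$$\gamma(\xi(x))=f(x)+a\qquad(x\in X).\tag{4.2}$$

Finally, take a locally finite $C^\infty$ partition of unity $(\zeta_\alpha)_{\alpha\ge1}$ on $\mathbb R^n$ such that each $\zeta_\alpha$ has compact support in a neighborhood where (4.2) holds, with data $\xi^\alpha$ and $a_\alpha$. The mapping

$$b=\Big(-\sum_\alpha a_\alpha\zeta_\alpha,\ (2^\alpha\zeta_\alpha\xi^\alpha)_{\alpha\ge1}\Big)$$

is $C^k$ from $\mathbb R^n$ into $\ell_1(I)$. Positive homogeneity of $\gamma$ gives $g_0\circ b=f$. Hence $x\mapsto\sum_ib_i(x)e_i$ is the required mapping into $Y$. □

**COROLLARY 1.** *A Banach space $Y$ carries a continuous convex function whose compositions with $C^1$ mappings give all lower-$C^1$ functions on all the spaces $\mathbb R^n$ if and only if $Y$ is infinite-dimensional.*

*Proof.* Sufficiency is Theorem 3. Suppose that $n>\dim Y$ and $|x|=g(c(x))$ on $\mathbb R^n$. For a unit vector $v$ in the kernel of $c'(0)$, local Lipschitz continuity of $g$ gives $|t|=g(c(tv))-g(c(0))=o(|t|)$, which is impossible. □

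## 5. FIXED INNER MAPPINGS AND DINI'S CONDITION

For $k\ge2$ the inner mapping in (1.3) is the same for all $f$. We now ask how far this remains possible for $k=1$.

A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. Fix $n\ge1$ and put $B=B(0,1)$. Let $L_\omega$ consist of the Lipschitz functions $f$ on $B$ such that

$$f(z)\ge f(x)+y\cdot(z-x)-|z-x|\,\omega(|z-x|)\qquad(x,z\in B,\ y\in\partial f(x)).$$

By (1.2), the restriction to $B$ of any lower-$C^1$ function belongs to some $L_\omega$.

Say that a $C^1$ mapping $c:B\to Y$ *serves* $L_\omega$ if every $f\in L_\omega$ equals $g\circ c$ for some continuous convex $g$ on $Y$, which may depend on $f$. The relevant condition on $u\in Y^*$ and $x,z\in B$ is

$$u(c(z)-c(x))\ge|z-x|\,\omega(|z-x|).\tag{5.1}$$

We identify $(-1,1)$ with the part of the first coordinate axis in $B$.

**LEMMA 2.** *Let $Y$ be a Banach space and $c:B\to Y$ a $C^1$ mapping.*

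(i) *Suppose each coordinate $z_i$ is a continuous linear function of $c(z)$. Suppose also that there is $M$ such that each $x\in B$ has a $u$ with $\|u\|\le M$ satisfying (5.1) for all $z\in B$. Then $c$ serves $L_\omega$.*

(ii) *If $c$ serves $L_\omega$, there are $M>0$ and a nondegenerate compact interval $J\subset(-1,1)$ such that each $x\in J$ has a $u$ with $\|u\|\le M$ satisfying (5.1) for all $z\in(-1,1)$.*

*Proof.* (i) For $f\in L_\omega$ and $y\in\partial f(x)$, the function

$$z\mapsto f(x)+y\cdot(z-x)-u(c(z)-c(x))$$

is a minorant of $f$ that touches it at $x$. It has the form $\beta+v(c(z))$, with $\|v\|$ bounded independently of $x$ and $y$. Let $g$ be the supremum of these affine functions $\beta+v$.

(ii) Put $\Omega(r)=\int_0^r\omega$. Concavity gives $\Omega(r)\ge r\omega(r)/2$. For $x\in(-1,1)$, the function $z\mapsto-\frac12\Omega(|z_1-x|)$ has a gradient with modulus of continuity $\omega$, so it belongs to $L_\omega$. Write it as $g\circ c$ and take $v\in\partial g(c(x))$. Then $u=-4v$ satisfies (5.1) for all $z\in(-1,1)$.

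For each integer $M$, the set of $x$ admitting such a $u$ with $\|u\|\le M$ is closed in $(-1,1)$, by weak\* compactness. By Baire's theorem one of these sets contains an interval. □

**THEOREM 4.** *For a modulus $\omega$, the following are equivalent:*

(a) *some $C^1$ mapping $c:B\to\ell_2$ serves $L_\omega$;*

(b) $\int_0^1\omega(r)\,r^{-1}dr<\infty$.

*Proof.* (b) ⇒ (a). For $j\ge0$ put $\lambda_j=2^{j-1}$ and $a_j=\omega(1/\lambda_j)$, so that $\sum a_j<\infty$. Let $c(z)$ have the coordinates

$$z_i,\qquad\sqrt{a_j}\,\lambda_j^{-1}\cos\lambda_jz_i,\qquad\sqrt{a_j}\,\lambda_j^{-1}\sin\lambda_jz_i .$$

This mapping is $C^1$ into $\ell_2$. Given $x$, let $u$ have the corresponding coordinates $0$, $-9n\sqrt{a_j}\cos\lambda_jx_i$ and $-9n\sqrt{a_j}\sin\lambda_jx_i$. Its norm does not depend on $x$, and

$$u\cdot(c(z)-c(x))=9n\sum_{i,j}a_j\lambda_j^{-1}\big(1-\cos\lambda_j(z_i-x_i)\big).$$

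For $z\ne x$, choose $i$ with $t=|z_i-x_i|\ge|z-x|/\sqrt n$, and then $j$ with $1/2<\lambda_jt\le1$. Since $1-\cos(1/2)>1/9$, this one term contributes at least $nt\omega(t)$. By concavity, $nt\omega(t)\ge|z-x|\,\omega(|z-x|)$. Now Lemma 2(i) applies.

(a) ⇒ (b). Take $J$ and $M$ from Lemma 2(ii), and choose $b>0$ with $J+[-b,b]\subset(-1,1)$. Restrict $c$ to the first axis. Multiplying by a cutoff, we may make it a compactly supported $C^1$ curve on $\mathbb R$ without changing it on $J+[-b,b]$. For $0<h<b$ put

$$V_h(x)=\int_h^b\frac{c(x+r)+c(x-r)-2c(x)}{r^2}\,dr .$$

By (5.1),

$$M\|V_h(x)\|\ge2\int_h^b\frac{\omega(r)}r\,dr\qquad(x\in J).$$

The Fourier transform of $V_h$ is that of $c$ multiplied by $-2\int_h^b(1-\cos\tau r)r^{-2}dr$, whose absolute value is at most $\pi|\tau|$. Plancherel's theorem gives $\|V_h\|_{L^2}\le\pi\|c'\|_{L^2}$. This bound is independent of $h$, and (b) follows. □

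For general $Y$ we use two facts about superreflexive spaces, that is, spaces with an equivalent uniformly convex norm. Both are presented in Pisier (2016).

If $Y$ is superreflexive, there are $q,C<\infty$ such that all $Y$-valued martingales $(m_j)$ satisfy (Pisier 1975)

$$\sum_j\mathbb E\|m_{j+1}-m_j\|^q\le C\sup_j\mathbb E\|m_j\|^q.\tag{5.2}$$

If $Y$ is not superreflexive, then for every $N$ there are $v_1,\dots,v_N\in Y$ of norm at most $1$ and $u_1,\dots,u_N\in Y^*$ of norm at most $2$ such that (James 1972)

$$u_i(v_l)=1\quad(i\le l),\qquad u_i(v_l)=0\quad(i>l).\tag{5.3}$$

**THEOREM 5.** *For a Banach space $Y$, the following are equivalent:*

(a) *for every modulus $\omega$, some $C^1$ mapping $c:B\to Y$ serves $L_\omega$;*

(b) *$Y$ is not superreflexive.*

*Proof.* (a) ⇒ (b). Take a modulus equal to $1/\log\log(1/r)$ near $0$, a mapping $c$ serving $L_\omega$, and $J,M$ from Lemma 2(ii). The averages of $c'$ over the dyadic subintervals of $J$ form a bounded martingale. On a dyadic interval $[x-r,x+r]$, its next increment has norm

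$$\frac{\|c(x+r)+c(x-r)-2c(x)\|}{2r}\ge\frac{\omega(r)}M .$$

Since $\sum_j\omega(2^{-j}|J|)^q=\infty$ for every $q$, (5.2) fails.

(b) ⇒ (a). Call a system satisfying (5.3) a *block*. We first find a sequence of blocks of any prescribed lengths, with vectors of norm at most $1$ and functionals of norm at most $6$, such that the functionals of each block vanish on the vectors of all the others.

Suppose finitely many blocks have been chosen, and let $E$ be the span of their vectors. Choose finitely many functionals of norm one whose maximum absolute value is at least $\|e\|/2$ at every $e\in E$. Let $Z$ be the common kernel of these and of the functionals of the earlier blocks. Then $\|v\|\le3\|e+v\|$ for $e\in E$ and $v\in Z$. Since $Z$ has finite codimension, it is not superreflexive. Choose the next block in $Z$, extend its functionals by zero on $E$, and then extend them to $Y$ by the Hahn–Banach theorem.

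To a block and smooth functions $P_1,\dots,P_N$ associate the mapping $\sum_l(P_l-P_{l+1})v_l$, where $P_{N+1}=0$. Applying $u_l$ to this mapping recovers $P_l$.

For $r>0$, let $R$ be a smooth convex function with $R=0$ on $(-\infty,0]$ and $R'=1$ on $[r,\infty)$. Take a grid $-1=t_1<\dots<t_N=1$ of mesh at most $r$. For each coordinate $i$ and each sign, use one block with

$$P_l(z)=R(\pm z_i-t_l).$$

Both $R$ and $R'$ are nonnegative and nondecreasing. By telescoping, the associated mapping is bounded by $2$ on $B$, and its derivative is bounded by $1$.

Given $x\in B$, take in each of these $2n$ blocks the first $l$ with $t_l\ge\pm x_i$, and add the corresponding functions $P_l$. Their sum $H_{r,x}$ is nonnegative, vanishes at $x$, and satisfies $H_{r,x}(z)\ge|z-x|-2nr$.

Now choose $r_j\downarrow0$ with $\omega(4nr_j)\le4^{-j-1}\omega(2)$. Let $c$ be the sum of the mappings for $r=r_j$, $j\ge0$, weighted by $2^{-j}$, together with $n$ blocks of length one carrying the coordinates $z_i$. This mapping is $C^1$. For each $x$ there is a functional $u$, with norm bounded independently of $x$, such that

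$$u(c(z))=2\omega(2)\sum_j4^{-j}H_{r_j,x}(z).$$

For $z\ne x$, let $j$ be the first index with $|z-x|\ge4nr_j$. Then $H_{r_j,x}(z)\ge|z-x|/2$ and $\omega(|z-x|)\le4^{-j}\omega(2)$. Thus (5.1) holds, and Lemma 2(i) applies. □

### Counterexample

*A family $F$ as in (1.1), with $k=1$, need not have the form $F(x,s)=\beta(s)+u(s)\cdot c(x)$ with $u(s)\in\ell_2$ and $c$ a $C^1$ mapping into $\ell_2$.*

Take a modulus equal to $1/\log(1/r)$ near $0$, and let $F(x,s)=-\Omega(|x-s|)$ on $(-1,1)\times[-1,1]$. If $F$ had this form, then $-2u(s)$ would satisfy (5.1) at the point $s$, for every $s\in(-1,1)$. The Baire argument of Lemma 2 and the Fourier argument of Theorem 4 would then give $\int_0^1\omega(r)r^{-1}dr<\infty$, which is false.

The maximum of this family is the zero function. The obstruction therefore lies in the family and not in the function it represents, which explains why §§2–3 construct a new family of minorants from $f$ itself.
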